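\documentclass[1p,preprint]{elsarticle}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hz}{\widehat{z}}
\newcommand{\bhz}{\widehat{\mathbf z}}
\newcommand{\tg}{\widetilde{\gamma}}
\newcommand{\tpol}{\mathtt{t}p}
\newcommand{\unif}{\eta^{\mathrm{unif}}_w}
\newcommand{\res}{\mathrm{res}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\eps}{\epsilon}

\begin{document}
\begin{frontmatter}

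\title{Uniform Backward Error for Roots of Polynomials and a\\
Root Finder that Inherits the Stability of Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A basis-free measure, the uniform backward error, is introduced for the
complete set of approximate roots of a polynomial $p(z)$ of degree $d$. It
compares the computed factorization with $p(z)$ in a weighted maximum norm. For
a suitable weight it agrees, up to a factor $d+1$, with the min-max elementwise
backward error of Tisseur and Van Barel. We construct a randomized root finder
that uses only inexact values of $p(z)$ on a finite set, and prove that it is
backward stable on that set for every positive weight. It magnifies the errors
in the values by $\OO(d)$ and adds a relative error $\OO(d^3\log(2d)\,u)$, where
$u$ is the unit roundoff, provided that this quantity is small and that no
overflow or underflow occurs. Each root is returned as a sample point plus a
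floating point offset. If the weight is a computable supremum of moduli of
polynomials of degree at most $d$, has no jumps at the scale of the rounding
errors and grows like $|z|^d$, then with probability $0.99$ a nearly linear
number of samples gives the same bound on the whole complex plane. In this sense
a stable evaluation scheme yields a globally backward stable root finder, in
working precision and with nearly quadratic overhead. As special cases we obtain
elementwise backward stability for Lagrange data and secular equations at
arbitrary complex nodes, and min-max backward stability in the monomial and
Chebyshev bases. The method also applies to determinants of matrix polynomials.
\end{abstract}

\begin{keyword}
zeros of polynomials \sep backward error \sep polynomial evaluation \sep
deflation \sep weighted Fekete points \sep secular equation \sep tropical roots

\MSC 65H04 \sep 65G50 \sep 65D05 \sep 30C15 \sep 65F15
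\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec_intro}

Let $p(z)$ be a polynomial of degree $d$, and suppose that we have a routine that
returns, for a floating point number $z$, a value $f(z)$ with
\begin{equation}\label{eq.eval}
   |f(z)-p(z)|\le \eps\, w(z).
\end{equation}
The weight $w(z)>0$ describes where the routine is accurate. For Horner's rule,
$w(z)=\sum_i|p_i||z|^i$ and $\eps=\OO(du)$, with $u$ the unit roundoff. Other
weights arise when $p(z)$ is given by an orthogonal expansion, by interpolation
data, or as a determinant. Such a routine can at best locate a single root
within the set $|p(z)|\lesssim\eps w(z)$. We ask whether all the roots can be
computed, in working precision, so that they are accurate \emph{together}:
\begin{equation}\label{eq.goal}
   \Big|p(z)-\mu\prod_{k=1}^d(z-\lambda_k)\Big|\lesssim \eps\, w(z)
   \qquad\mbox{for all $z\in\C$}.
\end{equation}
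The computed factorization would then be as good a description of $p(z)$ as the
routine itself. Example~\ref{ex1} below shows that this is much more than asking
for $d$ small residuals.

Global backward errors have so far been studied one basis at a time, through a
linearization and under the proviso that a QR or QZ iteration converges. Normwise
results are available for the monomial basis~\cite{AMRVW}, for the Chebyshev and
related bases~\cite{NaNo,SeRo}, and for barycentric interpolants~\cite{LaCo}; see
also~\cite{ShNa} for individual roots of barycentric forms. Mastronardi and Van
Dooren~\cite{MVD} showed that a small relative backward error in every monomial
coefficient is unattainable. Tisseur and Van Barel~\cite{TVB} responded by
measuring the coefficient errors against the Newton polygon. They proved that a
scaled companion QZ method is stable in this min-max sense if QZ has a graded
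backward error, a property that P\'erez~\cite{Perez} lists as open. Their
measure is compared with mixed errors in~\cite{TTV}, and the Newton polygon also
underlies the fast isolation of well conditioned roots in~\cite{ImMo}. Root
finders that work from values of $p(z)$, such as those
in~\cite{BiRo,Fortune,Pan}, are not tied to a basis, but they obtain their
guarantees by raising the precision. We know of no earlier result of the
form~\eqref{eq.goal} for a general class of evaluation schemes.

Our starting point is the derivation in~\cite{TVB}, where the admissible
perturbation of a coefficient is found at each $z$ and then minimized over $z$.
In section~\ref{sec_def} we apply this idea to the perturbation as a whole, which
leads to the uniform backward error. Section~\ref{sec_conn} shows that it
contains the min-max backward error. In section~\ref{sec_algo} we describe a root
finder that stores $p(z)$ by its values at a set of nodes, removes one root and
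one node at a time, and exchanges nodes after each deflation. The main result is
Theorem~\ref{thm.main} in section~\ref{sec_be}: this algorithm is backward stable
for every positive weight on every finite set of floating point numbers. In
section~\ref{sec_sample} we show how to choose the set when $w$ satisfies a
regularity condition (Assumption~\ref{ass1}). This gives~\eqref{eq.goal}, up to a
factor $\OO(d)$ and a term proportional to $u$, from a number of evaluations that
is linear in $d$ up to logarithmic factors. Section~\ref{sec_appl} applies the
results to scalar polynomials in several bases and to polynomial eigenvalue
problems, and section~\ref{sec_concl} concludes.

\begin{example}\label{ex1}
Let $p(z)=(z-1)^d$ with $d\ge2$ and $w(z)=(1+|z|)^d$, the weight of Horner's rule.
The approximations $\hz_1=\cdots=\hz_d=1+u^{1/d}$ all satisfy
$|p(\hz_k)|\le u\,w(\hz_k)$, and there is the right number of them. Yet their mean
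is wrong by $u^{1/d}$, which is $10^{-2}$ for $d=8$ and $u=10^{-16}$. Suppose
instead that $|\tp(z)-p(z)|\le\eps w(z)$ for all $z$. Cauchy's estimate on
$|z|=d-1$ and on large circles gives $|\tp_{d-1}-p_{d-1}|\le e\,d\eps$ and
$|\tp_d-1|\le\eps$. For small $\eps$, the mean of the roots of $\tp(z)$ is then
within $4\eps$ of $1$.
\end{example}

\section{Uniform backward error}\label{sec_def}

Let $\PP_d$ be the space of complex polynomials of degree at most $d$. For a
positive weight $w$ and a finite set $Z\subset\C$ we write
$$
  \|q\|_w=\sup_{z\in\C}\frac{|q(z)|}{w(z)},\qquad
  \|q\|_{w,Z}=\max_{z\in Z}\frac{|q(z)|}{w(z)}.
$$
Suppose that perturbations of $p(z)$ are measured in some norm on $\PP_d$ with
unit ball $\FF$. The backward error of a single approximate root $\hz$ is then
$|p(\hz)|/w(\hz)$, where
\begin{equation}\label{def.env}
   w(z)=\sup_{g\in\FF}|g(z)|.
\end{equation}
Many norms lead to the same function $w$, and hence to the same backward errors
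and condition numbers for single roots. All their unit balls lie in that of
$\|\cdot\|_w$, which also leads to $w$. So $\|\cdot\|_w$ is the most permissive of
these norms.

\begin{definition}[Uniform backward error]
The uniform backward error of the approximate roots $\bhz=[\hz_1,\ldots,\hz_d]^T$
of $p(z)$ with respect to $w$ is
$$
   \unif(\bhz)=\inf_{\mu\ne0}\Big\|p(z)-\mu\prod_{k=1}^d(z-\hz_k)\Big\|_w .
$$
\end{definition}

We call any function of the form~\eqref{def.env}, with $\FF$ a bounded subset of
$\PP_d$, an \emph{envelope of degree $d$}. Sums, maxima and Euclidean norms of
moduli of polynomials are envelopes. In particular, the weight
$\sum_i|p_i\phi_i(z)|$ associated with any basis $\phi_0,\ldots,\phi_d$ is one.

The first part of the next theorem says that a small uniform backward error
gives correct root counts and accurate symmetric functions of clusters. The
second part bounds the effect of rounding the roots.

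\begin{theorem}\label{thm.prop}
Let $p,\tp\in\PP_d$ have roots $z_k$ and $\lambda_k$, and let $w$ be continuous.
\begin{enumerate}
\item[\rm(a)] Suppose that $\|\tp-p\|_w\le\eps$, and let $U$ be a bounded domain
with piecewise smooth boundary on which $\eps w\le|p|/2$. Then $p$ and $\tp$ have
equally many roots in $U$ and, for every $\psi$ holomorphic near $\overline U$,
$$
 \Big|\sum_{\lambda_k\in U}\psi(\lambda_k)-\sum_{z_k\in U}\psi(z_k)\Big|
 \le\frac{\eps}{\pi}\int_{\partial U}|\psi'(z)|\frac{w(z)}{|p(z)|}\,|dz|.
$$
\item[\rm(b)] Suppose that $w(z')\le8w(z)$ whenever $|z'-z|\le|z|/\Lambda$, where
$\Lambda\ge1$. If $\hp$ is obtained from $\tp$ by changing each root by a relative
amount at most $u$, then
$\|\hp-\tp\|_w\le\big((1+24\Lambda u)^d-1\big)\|\tp\|_w$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The count is Rouch\'e's theorem. By the residue theorem and integration by
parts, the difference of the sums equals
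$-(2\pi\iu)^{-1}\int_{\partial U}\psi'\log(\tp/p)\,dz$, and
$|\log(\tp/p)|\le2\eps w/|p|$ on $\partial U$.

(b) Let $q(\lambda)=0$ and $g(z)=\lambda q(z)/(z-\lambda)$. Replacing the root
$\lambda$ by $\lambda(1+t)$ changes $q$ by $-tg$, so it is enough to show that
$\|g\|_w\le24\Lambda\|q\|_w$ when $\lambda\neq0$. If
$|z-\lambda|\ge|z|/(2\Lambda)$, then $|\lambda|/|z-\lambda|\le1+2\Lambda$.
Otherwise $|\lambda|\le3|z|/2$, and on the circle $|z'-z|=|z|/\Lambda$ we have
$|z'-\lambda|\ge|z|/(2\Lambda)$. The maximum principle then gives
$|g(z)|\le3\Lambda\cdot8w(z)\|q\|_w$.
\end{proof}

\section{Connection with the min-max backward error}\label{sec_conn}

Write $p=\sum_{i=0}^dp_i\phi_i$ with $p_d\ne0$, and let $\tpol(r)=\max_i|p_i|r^i$
be the associated tropical polynomial. In the monomial basis we assume that
$p_0\ne0$ and put
\begin{equation}\label{def.wmon}
   w(z)=\tpol(|z|),\qquad \tg_i=\inf_{r>0}\tpol(r)/r^i .
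\end{equation}
The $\tg_i$ are the parameters of~\cite{TVB}, whose logarithms lie on the Newton
polygon. In the Chebyshev basis $\phi_i=T_i$ we put
\begin{equation}\label{def.wcheb}
   w(z)=\max_i|p_i|\max(1,|T_i(z)|),\qquad \tg_i=\inf_{r\ge1}\tpol(r)/r^i .
\end{equation}
These $\tg_i$ follow the decreasing part of the Newton polygon, so they respect
the decay of a Chebyshev series. In both cases the min-max elementwise backward
error measures a perturbation $q=\sum_iq_i\phi_i$ by $\max_i|q_i|/\tg_i$.

\begin{theorem}\label{thm.conn}
For every $q\in\PP_d$ we have, in the monomial basis,
$$
  \frac{\|q\|_w}{d+1}\le\max_i\frac{|q_i|}{\tg_i}\le\|q\|_w ,
$$
and, in the Chebyshev basis,
$$
  \frac{\|q\|_w}{3(d+1)}\le\max_i\frac{|q_i|}{\tg_i}\le2\|q\|_w .
$$
\end{theorem}

\begin{proof}
In the monomial basis, Cauchy's estimate gives $|q_i|r^i\le\|q\|_w\tpol(r)$ for
all $r>0$, which is the upper bound. The lower bound follows from
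$\tg_ir^i\le\tpol(r)$.

In the Chebyshev basis write $z=(\xi+\xi^{-1})/2$ with $r=|\xi|\ge1$. Then
$T_i(z)=(\xi^i+\xi^{-i})/2$, so $(r^i-1)/2\le|T_i(z)|\le r^i$ and
\begin{equation}\label{eq.wr}
   \tpol(r)/3\le w(z)\le\tpol(r).
\end{equation}
The coefficient of $\xi^i$ in $q(z)$ is $q_i/2$ for $i\ge1$ and $q_0$ for $i=0$.
The same two arguments now apply on the circles $|\xi|=r\ge1$.
\end{proof}

Normwise backward errors are also covered. If the $\phi_i$ are orthonormal for
some measure and $w=(\sum_i|\phi_i|^2)^{1/2}$, then the Cauchy--Schwarz
inequality and integration give
$\|q\|_w\le(\sum_i|q_i|^2)^{1/2}\le\sqrt{d+1}\,\|q\|_w$.

We will need to know how fast the weights~\eqref{def.wmon}
and~\eqref{def.wcheb} vary. Let $\Gamma=\max_i|p_i|/\min(|p_0|,|p_d|)$ in the
first case and $\Gamma=\max_i|p_i|/|p_d|$ in the second.

\begin{lemma}\label{lem.slow}
Both weights are envelopes of degree $d$. They satisfy $1/8\le w(z')/w(z)\le8$
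whenever $|z'-z|\le(\Gamma^{-1}+|z|)/(16d^2)$, and $w(z)/|z|^d$ varies by at most
a factor $8$ on $|z|\ge2d\,\Gamma$.
\end{lemma}

\begin{proof}
The first claim is clear. Let $t=1/(8d^2)$. In the monomial case $\tpol(r)$ is
constant for $r\le\Gamma^{-1}$ and equals $|p_d|r^d$ for $r\ge\Gamma$. Moreover
$\max(|z|,\Gamma^{-1})$ changes by a relative amount at most $t$, so $w$ changes
by at most a factor $(1-t)^{-d}<2$.

In the Chebyshev case $\cosh\log r=(|z-1|+|z+1|)/2$. This function of $z$ has
Lipschitz constant $1$ and is at least $\max(1,|z|)$, so it changes by at most a
factor $1+2t$. Since $\cosh(x+y)\ge(1+y^2/2)\cosh x$ for $x,y\ge0$, the change in
$\log r$ is at most $2\sqrt t$. By~\eqref{eq.wr}, $w$ changes by at most a factor
$3e^{2d\sqrt t}<8$. For $|z|\ge2d\,\Gamma$ we have $r\ge|z|$,
$\tpol(r)=|p_d|r^d$ and $|r/(2|z|)-1|\le t$, and~\eqref{eq.wr} gives the last
claim.
\end{proof}

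\section{A root solver based on deflation and exchange of nodes}\label{sec_algo}

We use binary floating point arithmetic without overflow or underflow. After
enlarging $u$ by a small constant factor, each complex arithmetic operation and
each modulus has relative error at most $u$ \cite[Sec.~3.6]{Higham}. Random
numbers from fixed distributions, and roots of unity, are available to working
precision. All constants, including those hidden in $\OO(\cdot)$, are absolute.
Throughout we suppose that $d\ge1$ and
\begin{equation}\label{eq.small}
    d^3\log(2d)\,u\le c_*
\end{equation}
for a sufficiently small constant $c_*>0$.

The input is a set $Z$ of $N\ge d+1$ floating point numbers, with a value $f(z)$
and a weight $w(z)>0$ for each $z\in Z$. We are also given bounds
$b_0\le|z-z'|\le b_1$ for distinct $z,z'\in Z$, and we put
$L_Z=\log(b_1/(b_0u))$. The number $L_Z$ affects the cost but not the accuracy.

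At each stage the algorithm holds a polynomial in the form $\chi(z)q(z)$. Here
$\chi$ is the product of the linear factors found so far, and $q\in\PP_m$, with
$m=d-\deg\chi$, is defined by its floating point values $y_j$ at a set of
\emph{nodes} $X=\{x_0,\ldots,x_m\}\subset Z$:
$$
   q(z)=\sum_{j=0}^my_j\ell_j(z),\qquad
   \ell_j(z)=\prod_{i\ne j}\frac{z-x_i}{x_j-x_i}.
$$
An error in $q$ is multiplied by $\chi$ before it reaches $p$. We therefore keep
track of
$$
   v(z)=\frac{|\chi(z)|}{w(z)},\qquad
   G(z,j)=\frac{v(z)|\ell_j(z)|}{v(x_j)},\qquad z\in Z.
$$
The nodes will always satisfy $v(x_j)>0$. If $G(z,j)\le K$ for all $z$ and $j$,
then
\begin{equation}\label{eq.lag}
  \|\chi\ell_j\|_{w,Z}\le Kv(x_j),\qquad
  v(z)\sum_j|y_j\ell_j(z)|\le K(m+1)\|\chi q\|_{w,Z}.
\end{equation}
For every $z\in Z$ we store $v(z)$ and
$\Omega(z)=\prod_{x\in X\setminus\{z\}}(z-x)$. They are updated in $\OO(N)$
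operations when a root is added or a node enters or leaves. The $\Omega(z)$ are
recomputed after every $d$ updates, so their relative errors stay $\OO(du)$.

\subsection{Representation of the roots}

A root may be much closer to a sample point than the spacing of the floating
point numbers. As is customary for real secular equations~\cite{BNS,GuEi}, we
store it as an unevaluated sum $\lambda=x+h$ of a sample point and a floating
point offset. For $S\subset Z$, we say that $\lambda$ is \emph{anchored in $S$} if
$x\in S$ and $|h|\le2\,\dist(\lambda,S)$.

\begin{lemma}\label{lem.anchor}
Let $\lambda=x+h$ with $x\in S$. If $\lambda$ is anchored in $S$, then each
difference $\lambda-z$, $z\in S$, can be computed with relative error at most
$9u$. In any case, a point anchored in $S$ and within $\OO(u|h|)$ of $\lambda$ can
be found in $\OO(|S|)$ operations.
\end{lemma}

\begin{proof}
The computed value $e_z$ of $(x-z)+h$ satisfies
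$|e_z-(\lambda-z)|\le3u(|\lambda-z|+|h|)$, which gives the first claim. For the
second, take $z\in S$ with the smallest computed $|e_z|$. Since $e_x=h$, we have
$|\lambda-z|\le2|h|$, so $z+e_z$ is within $9u|h|$ of $\lambda$. If
$|e_z|\le100u|h|$, return $z+0$. Otherwise all the differences have relative
error at most $0.04$. Then $|e_z|\le1.05\,\dist(\lambda,S)$ and
$\dist(z+e_z,S)\ge0.95\,\dist(\lambda,S)$, and we return $z+e_z$.
\end{proof}

All roots will be anchored in $Z$, so the stored $v(z)$ also have relative errors
$\OO(du)$.

\subsection{Computing one root}

With $a_j=y_j/\Omega(x_j)$, the relative residual of $q$ at a point
$\lambda\notin X$ is
\begin{equation}\label{def.res}
  \res(\lambda)=\frac{|q(\lambda)|}{\sum_j|y_j\ell_j(\lambda)|}
  =\frac{|\sum_ja_j/(\lambda-x_j)|}{\sum_j|a_j/(\lambda-x_j)|}.
\end{equation}
At a node we put $\res(x_j)=0$ if $y_j=0$, and $\res(x_j)=1$ otherwise. If
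$\lambda$ is anchored in $X$, every term $y_j\ell_j(\lambda)$ can be computed with
relative error $\OO(du)$. Hence, as in~\cite{Higham04}, we obtain $q(\lambda)$ in
$\OO(d)$ operations with an error
\begin{equation}\label{eq.bary}
   \OO(du)\sum_j|y_j\ell_j(\lambda)|.
\end{equation}

The algorithm needs one point with a small residual, and its stability does not
depend on how this point is found. To guarantee termination we use a randomized
proximity test based on Jensen's formula. Tests that sample a polynomial at
rotated roots of unity are used by Pan and coauthors~\cite{Pan}. The version
below needs only the leading digits of $|q|$, and we state it so that it also
applies to weights.

Let $\varphi$ be $\log|q|$ for a nonzero $q\in\PP_d$, or $\log w$ for a positive
envelope of degree $d$. Then $\varphi$ is subharmonic and
$\varphi(z)\le d\log^+|z|+\mathrm{const}$. Its Riesz measure $\nu$ has mass at
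most $d$ and, whenever $\varphi(c)$ is finite \cite[Ch.~3--4]{HaKe},
\begin{equation}\label{eq.riesz}
   \varphi(z)-\varphi(c)=\int\log\Big|\frac{z-\xi}{c-\xi}\Big|\,d\nu(\xi).
\end{equation}
For $\log|q|$, the measure $\nu$ counts the roots. Put
$k=\lceil8\log_2(1+d)\rceil$ and
$$
   M(c,t)=\frac1k\int\log\Big(1+\frac{t^k}{|\xi-c|^k}\Big)\,d\nu(\xi).
$$
A \emph{trial with centre $c$ and radius $\rho$} draws $\log t$ uniformly from
$[\log\rho,\log2\rho]$ and $\beta$ uniformly from $[0,2\pi]$, and forms
$$
   A=\frac1k\sum_{l=1}^k\varphi\big(c+te^{\iu(\beta+2\pi l/k)}\big)-\varphi(c).
$$
Comparing $A$ with a constant only requires a product of $k$ quotients.

\begin{lemma}\label{lem.trial}
Every trial satisfies $A\le M(c,2\rho)$. If $M(c,\rho)\ge1$, then
$A\ge M(c,\rho)/4$ with probability at least $1/6$.
\end{lemma}

\begin{proof}
Write $M=M(c,t)$ and $y=t^k/|\xi-c|^k$. By~\eqref{eq.riesz},
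$$
  A=\frac1k\int\log\Big|1-\Big(\frac{te^{\iu\beta}}{\xi-c}\Big)^k\Big|\,d\nu(\xi)
  \le M,
$$
and $M$ increases with $t$. The mean of $A$ over $\beta$ is
$J=k^{-1}\int\log^+y\,d\nu$. The derivative of $M$ with respect to $\log t$ is
$M'=\int y/(1+y)\,d\nu\le d$, and
$$
   M-J=\frac1k\int\log\big(1+\min(y,1/y)\big)\,d\nu\le\frac{2M'}{k}.
$$
If $M(c,\rho)\ge1$, the mean of $M'/M$ over $t$ is
$\log_2\big(M(c,2\rho)/M(c,\rho)\big)\le\log_2(1+d)\le k/8$. So with probability
at least $1/2$ we have $M'\le kM/4$, and then $J\ge M/2$. A random variable that
is at most $M$ and has mean at least $M/2$ is at least $M/4$ with probability at
least $1/3$.
\end{proof}

Fix the tolerance $\theta=C_\theta\,kdu$, where $C_\theta$ is a sufficiently large
constant. By~\eqref{eq.small}, $\theta$ is small.

\begin{lemma}\label{lem.root}
If $m\ge1$, a point $\lambda$ anchored in $Z$ with $\res(\lambda)=\OO(\theta)$ can
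be computed in an expected number of $\OO(N+kdL_Z)$ operations.
\end{lemma}

\begin{proof}
It is enough to find such a point anchored in $X$. Anchoring it in $Z$ moves it
by $\OO(u)\,\dist(\lambda,X)$, which changes~\eqref{def.res} by $\OO(u)$. If some
$y_j=0$ we return $x_j$, so let all $y_j$ be nonzero. Whenever we evaluate $q$, we
first anchor the point in $X$, and we return it if its computed residual is at
most $\theta$. By~\eqref{eq.bary}, a point returned in this way has
$\res\le2\theta$, and every other value of $q$ has relative error at most $1/200$.

\emph{Start.} Evaluate $q$ at $\zeta=x_0+b_1/u$, where
$|\ell_0(\zeta)|\ge1/(2u)$. If $q$ has no root within $db_1/u$ of $x_0$, then
$|q(\zeta)|\le3|y_0|$, so $\res(\zeta)\le6u$ and $\zeta$ is returned. We may
therefore suppose that we have a centre $c_0=x+h$, anchored in $X$, and a radius
$r$ such that some root $\zeta_*$ satisfies $|\zeta_*-c_0|\le r$. Initially
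$c_0=x_0$ and $r=db_1/u$.

\emph{Halving the radius.} While $r>\theta\max(|h|,ub_0)$, draw $c$ uniformly from
the disc $|c-c_0|\le r$ and perform a trial for $\varphi=\log|q|$ with centre $c$
and radius $r/16$. If the computed $A$ is at least $1/6$, accept the trial:
replace $c_0$ by the anchored version of $c$, and $r$ by $r/2$.

Rounding and anchoring move each of the $k+1$ points of the trial by at most
$$
   \Delta=\OO\big(u(|h|+r)\big)=\OO\big(r/(C_\theta kd)\big).
$$
Call such a point $\zeta$ \emph{clear} if $\sum_\xi\Delta/|\zeta-\xi|\le1/200$,
the sum being over the roots of $q$. Moving a clear point changes $\log|q|$ by at
most $0.01$. If all the points are clear and none is returned, then $A$ is
computed with an error below $0.05$.

Suppose that no root lies within $r/4$ of $c$. Then all the points are at
distance at least $r/8$ from the roots, so they are clear, and
$A\le d2^{-k}/k<0.01$. The trial is rejected. Hence after an accepted trial the
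new disc again contains a root.

On the other hand, $|c-\zeta_*|\le r/64$ with probability at least $2^{-14}$. In
that case $M(c,r/16)\ge\log4$, and Lemma~\ref{lem.trial} gives $A>1/3$ with
probability at least $1/6$. Given $t$ and $\beta$, each point $\zeta$ is uniform
on a disc of radius $r$, so the mean of $1/|\zeta-\xi|$ is at most $2/r$. The
probability that some point is not clear is thus at most
$400(k+1)d\Delta/r\le2^{-18}$ for $C_\theta$ large. Consequently each trial is
accepted, or returns a point, with probability at least
$2^{-14}/6-2^{-18}>2^{-18}$. The loop ends after $\OO(L_Z)$ halvings, and a trial
costs $\OO(kd)$ operations.

\emph{End.} If $r\le\theta|h|$, then $|\zeta_*-x_j|\ge|h|/4$ for all $j$. As
$\sum_ja_j/(\zeta_*-x_j)=0$,
$$
  \Big|\sum_j\frac{a_j}{c_0-x_j}\Big|
  \le\sum_j\frac{|a_j|}{|c_0-x_j|}\,\frac{r}{|\zeta_*-x_j|},
$$
so $\res(c_0)\le4\theta$ and we return $c_0$.

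Otherwise $\theta|h|<r\le\theta ub_0$, and $\zeta_*$ is within $2ub_0$ of the node
$x=x_j$. Let
$$
  F(z)=\sum_{i\ne j}\frac{a_i}{z-x_i},\qquad
  T=\sum_{i\ne j}\frac{|a_i|}{|x_j-x_i|},
$$
and let $\widehat F$ be the computed value of $F(x_j)$. For $|z-x_j|\le5ub_0$ we
have $F(z)=\widehat F+\OO(du)T$. If $|a_j|\le4ub_0|\widehat F|$, then
$\lambda=x_j-a_j/\widehat F$ has residual $\OO(du)$. If not, then
$$
   4ub_0|\widehat F|<|a_j|=|\zeta_*-x_j|\,|F(\zeta_*)|\le2ub_0|F(\zeta_*)|,
$$
which forces $F(\zeta_*)=\OO(du)T$. In this case $\lambda=x_j+4ub_0$ has residual
$\OO(du)$. Both points are anchored in $X$. Rounding errors in the comparisons
only affect the constants.
\end{proof}

\subsection{Exchange of nodes}

Define the weighted Vandermonde volume
$$
   V(X)=\prod_jv(x_j)\prod_{i<j}|x_i-x_j|.
$$
Replacing $x_j$ by $z\in Z\setminus X$ multiplies $V(X)$ by $G(z,j)$. A set that
maximizes $V$, that is, a set of weighted Fekete points, therefore has $G\le1$.
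As in the computation of approximate Fekete points and of submatrices of large
volume~\cite{BDSV,GOSTZ}, we settle for a local approximation.

\begin{lemma}\label{lem.exch}
After $\OO(NL_Z\log N)$ operations of preprocessing on $Z$, one can in $\OO(NL_Z)$
operations either find an exchange that at least doubles $V(X)$ or confirm that
$G(z,j)\le20$ for all $z\in Z$ and all $j$.
\end{lemma}

\begin{proof}
For $z\in X$ we have $G(z,j)\le1$. For $z\notin X$,
$$
   G(z,j)=\frac{\alpha(z)}{\alpha(x_j)\,|z-x_j|},\qquad \alpha=v\,|\Omega| .
$$
For each power of two $t\in[b_0,2b_1]$, sort $Z$ beforehand into the cells of the
square grid of mesh $t$, and list the pairs of occupied cells that coincide or
touch. Each ordered pair of such cells supplies at most one candidate, made of the
non-node with the largest $\alpha$ in the first cell and the node with the
smallest $\alpha$ in the second. Let $(z,j)$ maximize $G$ over $z\notin X$, and
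let $t/2<|z-x_j|\le t$. The two points of the candidate from the cells of $z$ and
$x_j$ are at distance at most $2\sqrt2\,t<5.7|z-x_j|$. All quantities have
relative errors $\OO(du)$, so the best candidate attains at least $1/6$ of the
maximum. We exchange if its computed $G$ is at least $3$, and stop otherwise.
\end{proof}

By \emph{exchanging nodes} we mean applying Lemma~\ref{lem.exch} repeatedly until
$G\le20$. The complete method is Algorithm~\ref{alg1}. Step~(b) discards the one
interpolation condition that absorbs the residual most cheaply, in the spirit of
the composite deflation of Peters and Wilkinson~\cite{PeWi}. Step~(c) adapts the
nodes to the new factor of $\chi$, and this is what keeps later errors from being
magnified.

\begin{algorithm}
\caption{Factorization of a polynomial from weighted samples\label{alg1}}
\begin{algorithmic}
\State Input: $d$, the set $Z$, and $f(z)$, $w(z)$ for $z\in Z$.
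\State Output: $\mu$ and the roots $\lambda_1,\ldots,\lambda_d$, anchored in $Z$.
\State
\State Set $\chi=1$ and $v=1/w$.
\State For $j=0,\ldots,d$, choose $x_j\in Z$ maximizing the computed
       $v(z)\prod_{i<j}|z-x_i|$.
\State Exchange nodes, and then set $y_j=f(x_j)$.
\For{$n=1,\ldots,d$}
\State (a) Compute $\lambda=\lambda_n$ as in Lemma~\ref{lem.root}.
\State (b) Remove the node $x_j$ with the largest computed
       $g_j=|\ell_j(\lambda)|/v(x_j)$.
\State \hspace{1.6em}Replace $y_i$ by $y_i/(x_i-\lambda)$ for $i\ne j$, and $\chi$
       by $(z-\lambda)\chi$. Update $v$.
\State (c) Exchange nodes. When this has finished, compute the values at the
\State \hspace{1.6em}new nodes from the nodes and values held at the end of (b).
\EndFor
\State Return the one remaining value as $\mu$.
\end{algorithmic}
\end{algorithm}

\section{Uniform backward error for Algorithm~\ref{alg1}}\label{sec_be}

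The following theorem makes no assumption on the position of the sample points,
on the size of the weights, or on the conditioning of the roots.

\begin{theorem}\label{thm.main}
Suppose that~\eqref{eq.small} holds. Algorithm~\ref{alg1} terminates after an
expected number of $\OO(dNL_Z\log N)$ operations. Whatever its random choices,
the polynomial $\tp(z)=\mu\prod_{n=1}^d(z-\lambda_n)$ satisfies, for every
$p\in\PP_d$,
\begin{equation}\label{eq.main}
   \|\tp-p\|_{w,Z}\le21(d+1)\,\|f-p\|_{w,Z}
   +\OO\big(d^3\log(2d)\,u\big)\,\|p\|_{w,Z}.
\end{equation}
\end{theorem}

\begin{proof}
We show that removing a node keeps $G$ bounded, then count the exchanges, and
finally add up the errors. We write $\|\cdot\|$ for $\|\cdot\|_{w,Z}$. Consider
one pass through the loop. At its start $G\le20$. A superscript $-$ marks
quantities at the end of step~(b). The index $j$ satisfies
\begin{equation}\label{eq.pivot}
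   g_i\le2g_j\quad\mbox{for all $i$},
\end{equation}
and $g_j>0$ because $\sum_i\ell_i=1$. If $\lambda$ is a node, then it is $x_j$, as
all other $g_i$ vanish. Thus $v^-(x_i)>0$ for $i\ne j$.

\emph{Removing a node.} For $i\ne j$,
$$
   \frac{z-\lambda}{x_i-\lambda}\,\ell_i^-(z)
   =\ell_i(z)-\frac{\ell_i(\lambda)}{\ell_j(\lambda)}\,\ell_j(z),
$$
since both sides lie in $\PP_m$ and agree at $\lambda$ and at the $m$ remaining
nodes. Multiplying by $v(z)/v(x_i)$ and using~\eqref{eq.pivot}, we find
\begin{equation}\label{eq.Gminus}
   G^-(z,i)\le G(z,i)+\frac{g_i}{g_j}\,G(z,j)\le60 .
\end{equation}

\emph{The number of exchanges.} Let $V_*$ be the maximum of $V$ over the subsets
of $Z$ with $m+1$ elements, and let $\Phi=\log_2(V_*/V(X))\ge0$. Each exchange
lowers $\Phi$ by at least one.

At the start, the volume of any set $\{z_0,\ldots,z_d\}$ is the modulus of the
determinant with entries $v(z_l)\prod_{i<j}(z_l-x_i)$. By the choice of $x_j$, the
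entries of column $j$ are at most $2v(x_j)\prod_{i<j}|x_j-x_i|$ in modulus. Hence
$V_*\le2^{d+1}(d+1)!\,V(X)$, and initially $\Phi=\OO(d\log(2d))$.

Now let $Y\subset Z$ have $m$ elements, and let $\pi_Y(z)=\prod_{y\in Y}(z-y)$.
Then $V^-(Y)=V(Y)|\pi_Y(\lambda)|$. Lagrange interpolation of $\pi_Y\in\PP_m$ at
the nodes gives
$$
   V^-(Y)\le\sum_iV(Y)\,v(x_i)|\pi_Y(x_i)|\,g_i\le V_*\sum_ig_i\le2(m+1)V_*\,g_j,
$$
because $V(Y)v(x_i)|\pi_Y(x_i)|$ is either zero or $V(Y\cup\{x_i\})$. For
$Y=X\setminus\{x_j\}$ only the term $i=j$ is present, and $V^-(Y)=V(X)g_j$. So
step~(b) raises $\Phi$ by at most $\log_2(2d+2)$. The total number of exchanges is
therefore $\OO(d\log(2d))$. Together with Lemmas~\ref{lem.root}
and~\ref{lem.exch} and $N>d$, this proves the operation count.

\emph{The errors.} We follow the product $\chi q$ through one pass. The polynomial
$$
   q^\circ=q-\frac{q(\lambda)}{\ell_j(\lambda)}\,\ell_j
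$$
vanishes at $\lambda$ and has the values $y_i$ at the nodes $x_i$, $i\ne j$. Since
$|y_i\ell_i(\lambda)|\le\|\chi q\|\,g_i$, Lemma~\ref{lem.root}
and~\eqref{eq.pivot} give $|q(\lambda)|=\OO(d\theta)\|\chi q\|\,g_j$.
By~\eqref{eq.lag},
$$
   \|\chi q^\circ-\chi q\|\le\frac{20\,|q(\lambda)|}{g_j}=\OO(d\theta)\,\|\chi q\|.
$$
In exact arithmetic, step~(b) would produce $q^-=q^\circ/(z-\lambda)$, so that
$\chi^-q^-=\chi q^\circ$. By Lemma~\ref{lem.anchor} the new values have relative
errors $\OO(u)$. By~\eqref{eq.lag} and~\eqref{eq.Gminus}, these errors change the
product by $\OO(du)\|\chi q\|$.

The exchanges in step~(c) do not involve the values, so it does not matter how
large $G$ becomes between them. At each node $z$ that is new when they have
finished, \eqref{eq.bary}, \eqref{eq.lag} and~\eqref{eq.Gminus} show that $q^-(z)$
is computed with an error $\OO(d^2u)\|\chi^-q^-\|/v^-(z)$. The final nodes satisfy
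$G\le20$. By~\eqref{eq.lag} again, each new node changes the product by
$\OO(d^2u)\|\chi^-q^-\|$.

There are $d$ passes and $\OO(d\log(2d))$ new nodes in all. The relative changes
of $\chi q$ thus add up to
$$
   \OO(d^2\theta)+\OO(d\log(2d))\cdot\OO(d^2u)=\OO\big(d^3\log(2d)\,u\big).
$$
Let $q_0$ be the interpolant of $f$ with which the loop starts. At the end
$\chi q=\tp$, so by~\eqref{eq.small}
$$
   \|\tp-q_0\|=\OO\big(d^3\log(2d)\,u\big)\,\|q_0\|.
$$
Finally $q_0-p=\sum_j(f(x_j)-p(x_j))\ell_j$, and~\eqref{eq.lag} gives
$\|q_0-p\|\le20(d+1)\|f-p\|$. The bound~\eqref{eq.main} follows from
$\|q_0\|\le\|p\|+\|q_0-p\|$ and~\eqref{eq.small}.
\end{proof}

\section{Choice of the sample points}\label{sec_sample}

To pass from $Z$ to the whole plane we need $\|q\|_w=\OO(\|q\|_{w,Z})$ for all
$q\in\PP_d$. This is a weighted form of the admissible meshes of Calvi and
Levenberg~\cite{CaLe}. The difficulty is that $w$ may have deep and narrow minima
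at unknown places. We find them from values of $w$, under the following
condition, in which $C_0$ is a sufficiently large constant.

\begin{assumption}\label{ass1}
The weight $w$ is a positive envelope of degree $d$ that can be evaluated to
within a factor $2$ at floating point numbers. Numbers $0<\delta\le R$ are known
such that
\begin{enumerate}
\item[\rm(i)] $1/8\le w(z')/w(z)\le8$ whenever $|z'-z|\le\delta+C_0u|z|$;
\item[\rm(ii)] $w(z)/|z|^d$ varies by at most a factor $8$ on $|z|\ge R$.
\end{enumerate}
\end{assumption}

Condition~(i) says that the floating point numbers resolve $w$. The assumption
concerns the input only, and we verify it for the weights of
section~\ref{sec_appl} wherever it is needed. Let $L=\log(R/(\delta u))$.

\begin{lemma}\label{lem.sample}
Under Assumption~\ref{ass1} and~\eqref{eq.small}, there is a randomized procedure
that, with probability at least $0.995$, uses $\OO(dL\log^3(dL))$ operations and
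evaluations of $w$ and returns a set $Z$ of $\OO(dL\log(dL))$ floating point
numbers with $L_Z=\OO(L)$ and
$$
   \|q\|_w\le1024\,\|q\|_{w,Z}\qquad\mbox{for all $q\in\PP_d$}.
$$
\end{lemma}

\begin{proof}
\emph{The procedure.} Fix a constant $C_1$ with $\frac12\log(C_1/3)\ge52$. Start
from the square $[-R',R']^2$, where $R'\in[R,2R]$ is a power of two. A square $Q$
with centre $c_Q$ and side $H$ is treated by the first of these rules that
applies.
\begin{enumerate}
\item If $4H\le\delta+C_0u|c_Q|$, it is final.
\item If $|c_Q|\le8C_1H$, it is divided into four.
\item Perform $n_0$ independent trials for $\varphi=\log w$, each with a centre $c$
drawn uniformly from $Q$ and with radius $C_1H$. If some computed $A$ is at least
$7$, divide $Q$ into four. Otherwise it is final.
\end{enumerate}
The set $Z$ consists of the points of the lattice of mesh $H/1024$ in each final
square. The parent of a final square did not satisfy rule~1. It follows that
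there are $\OO(L)$ levels, that $L_Z=\OO(L)$, and, for $C_0$ large, that the
lattice points are floating point numbers.

In rule~3 all trial points have modulus at least $|c_Q|/2$, so they are computed
with relative error $\OO(u)$. By~(i), each value of $w$ is then obtained to within
a factor $16$, and $A$ is computed with an error below $6$.

\emph{The number of squares.} By Lemma~\ref{lem.trial}, a trial can cause a
division only if $M(c,2C_1H)\ge1$. The probability of this is at most the mean of
$M(c,2C_1H)$ over $Q$. The sum of these means over all squares of side $H$ is at
most
$$
  \frac{d}{H^2}\int_\C\frac1k\log\Big(1+\frac{(2C_1H)^k}{|\xi|^k}\Big)\,
  d\mathrm{area}(\xi)=\OO(d),
$$
since $k\ge8$. Rule~2 divides $\OO(1)$ squares on each level. So the expected
number of squares is $\OO(n_0dL)$, and each needs $\OO(n_0k)$ evaluations of $w$.

Let $B_Q$ be the disc $|z-c_Q|<2H$, and call $Q$ \emph{heavy} if $\nu(B_Q)>1/2$. A
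point lies in at most $25$ of the discs of one level, so there are $\OO(dL)$ heavy
squares. If $Q$ is heavy and $c\in Q$, then
$M(c,C_1H)\ge\frac12\log(C_1/3)\ge52$. Each trial then has $A\ge13$, and causes a
division, with probability at least $1/6$. We can therefore choose
$n_0=\OO(\log(dL))$ so that, with probability at least $0.999$, rule~3 declares no
heavy square final. By Markov's inequality, this event and the stated size bounds
hold together with probability at least $0.995$.

\emph{The norm inequality.} Let $Q$ be a final square. We claim that there is a
holomorphic function $E$ without zeros on $B_Q$ such that
\begin{equation}\label{eq.major}
    w\le|E|\ \mbox{ on $B_Q$},\qquad w\ge|E|/64\ \mbox{ on $Q$}.
\end{equation}
If $Q$ is final by rule~1, take $E=8w(c_Q)$. Otherwise $\nu(B_Q)\le1/2$, and we
let $\log|E|$ be the least harmonic majorant of $\log w$ on $B_Q$. The difference
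$\log|E|-\log w$ is the Green potential of $\nu$ in $B_Q$, and the Green function
is at most $\log(4H/|z-\xi|)$. For $z_0\in Q$, the mean of $\log(w/|E|)$ over the
circle $|z-z_0|=H/16$ is therefore at least $-\frac12\log64$. So $w/|E|\ge1/8$
somewhere on this circle. By Cauchy's estimate, a holomorphic function bounded by
one on $B_Q$ has Lipschitz constant $1/H$ on $|z-c_Q|\le H$. Because $w$ is an
envelope, the same holds for $w/|E|=\sup_{g\in\FF}|g/E|$. Hence
$w(z_0)/|E(z_0)|\ge1/8-1/16$, which proves~\eqref{eq.major}.

Now let $q\in\PP_d$ with $\|q\|_w=1$. By~(ii) and the maximum principle for
$q(z)/z^d$ on $|z|\ge R$, there is a point $z_0$ with $|z_0|\le R$ and
$|q(z_0)|\ge w(z_0)/8$. Let $Q$ be a final square containing $z_0$.
By~\eqref{eq.major}, $q/E$ is bounded by one on $B_Q$ and has modulus at least
$1/512$ at $z_0$. Some $z\in Z\cap Q$ is within $H/1024$ of $z_0$. The Lipschitz
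bound gives $|q(z)|\ge|E(z)|/1024\ge w(z)/1024$.
\end{proof}

We can now answer the question of section~\ref{sec_intro}.

\begin{theorem}\label{thm.box}
Let $p\in\PP_d$ be accessible through a routine $f$ that
satisfies~\eqref{eq.eval}, and suppose that Assumption~\ref{ass1}
and~\eqref{eq.small} hold. With probability at least $0.99$, the procedure of
Lemma~\ref{lem.sample} followed by Algorithm~\ref{alg1} returns $\mu$ and anchored
roots $\lambda_1,\ldots,\lambda_d$ such that
$$
  \Big|p(z)-\mu\prod_{n=1}^d(z-\lambda_n)\Big|
  =\OO\big(d\eps+d^3\log(2d)\,u\,\|p\|_w\big)\,w(z)
  \qquad\mbox{for all $z\in\C$},
$$
using $\OO(dL\log(dL))$ calls of $f$, $\OO(dL\log^3(dL))$ evaluations of $w$, and
$\OO(d^2L^2\log^2(dL))$ further operations.
\end{theorem}

\begin{proof}
The inequality in Lemma~\ref{lem.sample} implies $N\ge d+1$. Apply
Theorem~\ref{thm.main} with the computed weights, which changes the norms by at
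most a factor $2$, and then apply Lemma~\ref{lem.sample} to $q=\tp-p$. Markov's
inequality bounds the cost of Algorithm~\ref{alg1} with probability $0.995$.
\end{proof}

The dependence on $\eps$ is optimal up to the factor $\OO(d)$, at every point $z$.
Indeed, for $g\in\FF$ the data $f=p$ satisfy~\eqref{eq.eval} for both $p+\eps g$
and $p-\eps g$. No method, even in exact arithmetic, can therefore guarantee an
error below $\eps w(z)$. Also, no finite bound is possible with fewer than $d+1$
calls of $f$.

\section{Applications}\label{sec_appl}

\subsection{Scalar polynomials}\label{sec_scalar}

For interpolation data no sampling is needed, and Theorem~\ref{thm.main} gives a
small relative perturbation of each datum.

\begin{corollary}\label{cor.lag}
Let $x_0,\ldots,x_d$ be distinct floating point numbers and let~\eqref{eq.small}
hold.
\begin{enumerate}
\item[\rm(a)] Given nonzero floating point values $f_j$, Algorithm~\ref{alg1}
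returns the exact roots, in anchored form, of a polynomial $\tp$ with
$\tp(x_j)=f_j(1+\delta_j)$ for all $j$.
\item[\rm(b)] Given nonzero floating point numbers $a_j$, it returns the exact
zeros, in anchored form, of the function $\sum_ja_j(1+\delta_j)/(z-x_j)$.
\end{enumerate}
In both cases $\max_j|\delta_j|=\OO(d^3\log(2d)\,u)$, and the expected cost is
$\OO(d^2L_Z\log(2d))$ with $Z=\{x_0,\ldots,x_d\}$.
\end{corollary}

\begin{proof}
For (a), let $p$ be the interpolant and $w(x_j)$ the computed value of $|f_j|$. For
(b), apply (a) to the computed values of $a_j\prod_{i\ne j}(x_j-x_i)$ and expand
$\tp(z)/\prod_j(z-x_j)$ in partial fractions.
\end{proof}

In the monomial and Chebyshev bases the roots can be rounded to ordinary floating
point numbers.

\begin{corollary}\label{cor.minmax}
Let $p$ have floating point coefficients in the monomial basis, with
$p_0p_d\ne0$, or in the Chebyshev basis, with $p_d\ne0$. Suppose that
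$d^4\log(2d)\,u\le c_*$, and let $L=\log(\Gamma/u)$. With probability at least
$0.99$, $\OO(d^2L^2\log^3(dL))$ operations produce floating point numbers $\mu$ and
$\hz_1,\ldots,\hz_d$ such that the coefficients of $\hp(z)=\mu\prod_n(z-\hz_n)$ in
the same basis satisfy
$$
    |\hp_i-p_i|=\OO\big(d^4\log(2d)\,u\big)\,\tg_i,\qquad i=0,\ldots,d.
$$
\end{corollary}

\begin{proof}
Take $w$ from~\eqref{def.wmon} or~\eqref{def.wcheb}, so that $\|p\|_w\le d+1$.
Horner's rule satisfies~\eqref{eq.eval} with $\eps=\OO(d^2u)$. In the Chebyshev
basis, use $T_{j+1}=2zT_j-T_{j-1}$, and let $r$ be as in~\eqref{eq.wr}. An error
made in forming $T_j$ reaches $T_i$ multiplied by the polynomial of the second
kind $U_{i-j}(z)$, and $|U_{i-j}(z)|\le(i-j+1)r^{i-j}$. By induction the local
errors are $\OO(ur^j)$ and the error in $T_i(z)$ is $\OO(i^2ur^i)$. Thus
$\eps=\OO(d^3u)$. In both bases $w$ is computed in $\OO(d)$ operations with
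relative error $\OO(d^2u)$.

By Lemma~\ref{lem.slow}, Assumption~\ref{ass1} holds with $\delta=1/(16d^2\Gamma)$
and $R=2d\,\Gamma$. Theorem~\ref{thm.box} gives $\|\tp-p\|_w=\OO(d^4\log(2d)\,u)$.
Rounding each sum $x+h$ adds $\OO(d^4u)$, by Theorem~\ref{thm.prop}(b) with
$\Lambda=16d^2$. Theorem~\ref{thm.conn} completes the proof.
\end{proof}

The monomial case is the stability property of~\cite{TVB}, obtained here by a
different algorithm and without a hypothesis on QZ. In the Chebyshev case
$\tg_i\le\max_j|p_j|$. The bound therefore implies normwise stability in the sense
of~\cite{NaNo,SeRo}, with a constant polynomial in $d$, and in addition it protects
the small trailing coefficients.

\subsection{Polynomial eigenvalue problems}\label{sec_pevp}

Our last application has a weight whose minima are not known in advance. Let
$P(z)=\sum_{i=0}^dP_i\phi_i(z)$ be an $s\times s$ matrix polynomial with
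$P_d\ne0$, in the Chebyshev basis or in the monomial basis with $P_0\ne0$. Let
$n=ds$. Define $\Gamma$ and the weight of section~\ref{sec_conn} with $\|P_i\|_2$
in place of $|p_i|$, and let $\omega(z)$ be $d+1$ times this weight, so that
$\|P(z)\|_2\le\omega(z)$. The uncertainty in the determinant caused by
perturbations of relative size $\eps$ is
$$
   w_\eps(z)=\max_{\|E\|_2\le\eps\omega(z)}\big|\det(P(z)+E)-\det P(z)\big|.
$$

\begin{corollary}\label{cor.pevp}
There is a constant $C$ with the following property. Suppose that
$\eps'=(2n)^Cu\le1$, and let $L=\log(\Gamma/u)$. With probability at least $0.99$,
one obtains $\mu$ and anchored points $\lambda_1,\ldots,\lambda_n$ with
$$
   \Big|\det P(z)-\mu\prod_{j=1}^n(z-\lambda_j)\Big|\le w_{\eps'}(z)
   \qquad\mbox{for all $z\in\C$}
$$
from $\OO(nL\log^3(nL))$ determinants or singular value decompositions of $s\times s$
matrices and as many evaluations of $P(z)$, with $\OO(n^2L^2\log^2(nL))$ further
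operations. In that case every $\lambda_j$ lies in the pseudospectrum
$\{z:\sigma_{\min}(P(z))<2s\eps'\omega(z)\}$, and each bounded component of this
set contains as many $\lambda_j$ as eigenvalues of $P$, counted with multiplicity.
\end{corollary}

\begin{proof}
Let $\sigma_i$ be the singular values of $P(z)$, and put
$\varsigma_i=\sigma_i+\eps\omega(z)$. Reduce $P(z)$ to diagonal form by unitary
matrices and expand the determinant in principal minors of $E$. This gives
\begin{equation}\label{eq.weps}
  w_\eps(z)=\prod_i\varsigma_i-\prod_i\sigma_i
  =\kappa\,\min\Big(1,\sum_i\frac{\eps\omega(z)}{\varsigma_i}\Big)\prod_i\varsigma_i
  \quad\mbox{with } 1-e^{-1}\le\kappa\le1 .
\end{equation}
Write $\omega=\sup_{g\in\FF}|g|$. Then $w_\eps$ is the supremum of
$|\det(P+\eps gE)-\det P|$ over $g\in\FF$ and constant matrices $E$ with
$\|E\|_2\le1$. So it is a positive envelope of degree $n$. Also
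$w_\eps\ge\eps|\det P|$ by~\eqref{eq.weps}.

Take $\eps=(2n)^{C'}u$ with $C'$ a large constant. As in the proof of
Corollary~\ref{cor.minmax}, $P(z)$ and $\omega(z)$ are computed with errors bounded
by $u\,\omega(z)$ times a polynomial in $n$. Householder QR and the computation of
singular values are normwise backward stable. Hence the computed determinant
satisfies $|f-\det P|\le w_\eps$, and the $\varsigma_i$ are obtained with relative
error at most $1/(100s)$. By~\eqref{eq.weps}, this determines $w_\eps$ to within a
factor $2$.

Let $t=\eps/(10^4s)$. By Lemma~\ref{lem.slow} and the Schwarz lemma, $P$ and every
$g\in\FF$, and so also $\omega$, change by at most $16t\,\omega(z)$ when $z$ moves
by at most $t(\Gamma^{-1}+|z|)/(16d^2)$. Then $\omega$ and the $\varsigma_i$ change
by relative amounts at most $1/(100s)$. The same argument, applied to $P(z)/z^d$
and $g(z)/z^d$ as functions of $1/z$, shows that $\omega/|z|^d$ and the
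$\varsigma_i/|z|^d$ are this close to their limits when $|z|\ge2d\,\Gamma/t$.
By~\eqref{eq.weps}, $w_\eps$ satisfies Assumption~\ref{ass1} in degree $n$, with
$\delta=t/(16d^2\Gamma)$ and $R=2d\,\Gamma/t$.

Theorem~\ref{thm.box} now bounds the error by $Kw_\eps$, where
$1\le K=\OO(n+n^3\log(2n)\,u/\eps)$. Since $w_\eps(z)$ is convex in $\eps$ and
vanishes at $\eps=0$, we have $Kw_\eps\le w_{K\eps}\le w_{\eps'}$ for $C$ large.
Outside the pseudospectrum, \eqref{eq.weps} gives
$w_{\eps'}\le(e^{1/2}-1)|\det P|<|\det P|$. The last two claims follow from this
and Rouch\'e's theorem.
\end{proof}

The corollary concerns the characteristic polynomial. It does not assert that the
$\lambda_j$ are the eigenvalues of a single nearby matrix polynomial. It does rule
out missed or duplicated eigenvalues in bounded components of the pseudospectrum,
which is the difficulty met when the outputs of several scaled linearizations are
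combined~\cite{Perez}. Through Theorem~\ref{thm.prop}(a) it also bounds the errors
in the means of eigenvalue clusters.

\section{Conclusions}\label{sec_concl}

Up to a factor $d+1$, the min-max elementwise backward error is a weighted maximum
norm, and in this form it makes sense for any representation of a polynomial. We
gave one algorithm that is backward stable for all such norms on finite sets. It
works in the given precision, and its error constants depend only on the degree.
For weights that satisfy Assumption~\ref{ass1}, a nearly linear number of samples
extends the bound to the complex plane with high probability. For these weights, a
pointwise error analysis of an evaluation routine is all that is needed to obtain
a globally backward stable root finder.

The results are theoretical, and we have not carried out numerical experiments.
The constants in Lemma~\ref{lem.root}, and above all in Lemma~\ref{lem.sample}, are
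far too large for practical use. Theorem~\ref{thm.main} allows both procedures to
be replaced: its error bound holds for any sample set, and for any iteration that
meets the residual tolerance of Lemma~\ref{lem.root}. We do not know whether the
factor $d^3\log(2d)$ can be lowered.

\end{document}
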